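# Worst-case rates for the registration of shifted samples on their mixture with Wasserstein's distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed number $J\geqslant2$ of independent samples of size $n$ are drawn from translates of an unknown template on $[0,1]^d$. Agulló Antolín, Cuesta Albertos, Lescornel and Loubes estimate the shifts by aligning each sample, in 2-Wasserstein distance, on the mixture of all of them. Aligning on a reference sample or on the barycenter matches the sample means, with error $O(n^{-1/2})$. We show that the mixture behaves differently. In the worst case over templates, the mean error has order $n^{-1/2}$ for $d=1$, $n^{-1/4}$ for $d=3$ and $n^{-1/d}$ for $d\geqslant5$. For $d=2$ and $d=4$ it is $n^{-1/4}$ up to logarithmic factors, and for $d=2$ it is $o(n^{-1/4})$. The lower bounds hold among templates with a density.

*Keywords:* Wasserstein distance, registration, rate of convergence, Sard's theorem.

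## 1. Introduction

This paper concerns the choice of a target when several warped samples have to be aligned in Wasserstein distance. One may take one of the samples, as in (Lescornel and Loubes, 2012), or their Wasserstein barycenter, as in (del Barrio et al., 2019). The proposal of (Agulló Antolín et al., 2015) is to take the pooled sample, that is, the mixture of the un-warped empirical laws. Its authors prove strong consistency in a general setting, without a rate. They argue that the mixture uses all the data and depends less on the reference.

For translations, the first two targets give the same estimator, the difference of the sample means. We ask whether the mixture also aligns the means, at least approximately, and if not, how far off it can be.

The mixture has a feature that the other targets lack. Mass which travels to a given place may be received there by a point of any sample. The criterion therefore gains from pulling the samples slightly apart, since each travelling mass can then stop at the nearest one. We show that this effect can destroy the parametric rate in every dimension $d\geqslant2$. Over templates in the unit cube, the worst-case exponent is $1/2$ on the line, $1/4$ in dimensions two to four, and $1/d$ beyond. Our bounds match up to constants, except for logarithmic gaps when $d=2$ and $d=4$. The unfavourable templates are irregular at small scales, and we claim no such lower bound for a fixed smooth density.

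Among earlier results, the closest is Theorem 6 of (del Barrio et al., 2019). It gives $\sqrt n$-asymptotic normality for the barycenter criterion, on the line and for smooth templates. Limit laws for one-sample minimum Wasserstein estimators on the line are found in (Bernton et al., 2019), and the alignment of two measures is studied in (Pal et al., 2025). We know of no previous rate for the mixture criterion. The empirical Wasserstein distance itself may be of order $n^{-1/4}$ or $n^{-1/d}$, see (Fournier and Guillin, 2015) and (Sommerfeld and Munk, 2018). This does not settle our question: the distance is already of order $n^{-1/4}$ for two atoms on the line, where the estimator has the parametric rate.

Our templates in low dimension lie on a discrete version of the curve of (Osgood, 1903). They are related to the arcs of (Whitney, 1935) and to the snowflake embeddings of (Assouad, 1983). The planar upper bound uses a quantitative form of Sard's theorem for functions with a Lipschitz gradient. The qualitative form is due to (Bates, 1993), and the study of near-critical values goes back to (Yomdin, 1983).

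Section 2 describes the model and Section 3 states the results. Section 4 gives an exact description of the estimator, which Section 5 illustrates on three families of templates. The remaining proofs are gathered in Section 6.

## 2. A model for shifted distributions

We write $|\cdot|$ for the Euclidean norm of $\mathbb R^d$ and $\|\cdot\|$ for that of a product of copies of $\mathbb R^d$. For $r=1,2$, $W_r^r(P,Q)$ is the minimum of $\int|x-y|^rd\pi$ over the couplings $\pi$ of $P$ and $Q$. The mass of an atom $z$ of $P$ is written $P(z)$.

The observations are
$$X_{ij}=\varepsilon_{ij}+\theta_j^\star,\qquad 1\leqslant i\leqslant n,\quad 1\leqslant j\leqslant J,$$
where the $\varepsilon_{ij}$ are i.i.d. with unknown law $\mu$, and $\theta_1^\star$ is known. Given $\theta=(\theta_1^\star,\theta_2,\dots,\theta_J)$, let $\mu_j^{(n)}(\theta)$ be the empirical law of $(X_{ij}-\theta_j)_{i\leqslant n}$, and let $\mu^{(n)}(\theta)=\frac1J\sum_j\mu_j^{(n)}(\theta)$. The estimator $\widehat\theta^{(n)}$ of (Agulló Antolín et al., 2015) is a minimizer, over $\theta_2,\dots,\theta_J\in\mathbb R^d$, of
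$$M_n(\theta)=\sum_{j=1}^JW_2^2\left(\mu_j^{(n)}(\theta),\mu^{(n)}(\theta)\right).$$

Let $\alpha_j$ be the empirical law of $(\varepsilon_{ij})_{i\leqslant n}$ and $m_j$ its mean. Denote their averages over $j$ by $\bar\alpha$ and $\bar m$, and set $\Delta=(m_j-\bar m)_{j\leqslant J}$. A common shift of all samples leaves the criterion unchanged, so we use the centered errors
$$u_j=t_j-\frac1J\sum_kt_k,\qquad t_j=\theta_j^\star-\theta_j .$$
The map $\theta\mapsto u$ is a bijection onto $H=\{u:\sum_ju_j=0\}$, and
$$\|u\|\leqslant\|\theta-\theta^\star\|\leqslant\sqrt J\,\|u\|.$$
From now on we regard $M_n$ as a function of $u$, and $\widehat u$ denotes a minimizer.

Let $\gamma_u$ be the average over $j$ of the laws $\alpha_j$ shifted by $u_j$. Its mean is $\bar m$. Shifting $P$ by $v$ adds $|v|^2+2\langle v,\int x\,d(P-Q)\rangle$ to $W_2^2(P,Q)$, and therefore
$$M_n(u)=\|u\|^2+2\langle u,\Delta\rangle+\sum_{k=1}^JW_2^2(\alpha_k,\gamma_u).\tag{1}$$
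In particular $M_n$ is continuous and coercive. The same shift identity shows that the reference and barycenter criteria are minimized at $u=-\Delta$, where the means are aligned. The difference between the procedures comes from the last term of (1).

## 3. Estimation of the shifts

### 3.1. Assumptions

The number of samples and the dimension do not grow with $n$:
$$J\geqslant2\text{ and }d\geqslant1\text{ are fixed.}\tag{A1}$$
The only condition on the template is that
$$\mu\text{ is a probability on }[0,1]^d.\tag{A2}$$
The minimizer need not be unique, and our results hold for every measurable choice of it. We use the following sequences.

| | $\rho_n$ | $\bar\rho_n$ |
|---|---|---|
| $d=1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $d=2$ | $n^{-1/4}/\log n$ | $n^{-1/4}(\log\log n/\log n)^{1/4}$ |
| $d=3$ | $n^{-1/4}$ | $n^{-1/4}$ |
| $d=4$ | $n^{-1/4}$ | $n^{-1/4}(\log n)^{1/2}$ |
| $d\geqslant5$ | $n^{-1/d}$ | $n^{-1/d}$ |

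### 3.2. Main Result

**Theorem 3.1.** *Under* **A1**, *there are $c,C>0$, depending only on $d$ and $J$, such that for all large $n$*
$$c\,\rho_n\leqslant\sup_\mu\mathbf E\left\|\widehat\theta^{(n)}-\theta^\star\right\|\leqslant C\,\bar\rho_n,$$
*where $\mu$ ranges over the laws satisfying* **A2**. *The same holds if $\mu$ is also required to have a density.*

Along a subsequence, a single template comes arbitrarily close to the lower bound.

**Theorem 3.2.** *Assume* **A1** *and let $\omega_n\to0$. There is a template with a density, satisfying* **A2**, *for which*
$$\limsup_{n\to\infty}\mathbf P\left[\left\|\widehat\theta^{(n)}-\theta^\star\right\|\geqslant\omega_n\rho_n\right]=1.$$

The proofs are given in the Appendix. They have two parts.

- For the upper bounds, we control how much the last term of (1) can decrease when $u$ leaves $0$. This is simple except in the plane, where it rests on the following lemma.

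  **Lemma 3.3.** *Let $w:[0,1]^2\to\mathbb R$ have a 4-Lipschitz gradient, and let $Z=\{|\nabla w|\leqslant2\ell\}$. If $0<\ell\leqslant\ell_0$, the $\ell^2$-neighbourhood of $w(Z)$ has Lebesgue measure at most*
  $$\delta(\ell)=C_0\,\frac{\log\log(1/\ell)}{\log(1/\ell)}.$$
  *Here $\ell_0$ and $C_0$ are absolute constants.*

- For the lower bounds, we show that a small part of the template is enough to slow down the estimator.

  **Proposition 3.4.** *Assume* **A1**. *Let $a\in(0,1/4]$, $p\in(0,1]$, $\kappa\in(0,1)$, and let $\nu$ be a probability on $[3a,1]^d$. There is $c>0$ with the following property. For every large $n$, there is a probability $\lambda$ with a density on $[a,2a]^d$ such that, under the template $(1-p)\nu+p\lambda$,*
  $$\mathbf P\left[\text{every minimizer satisfies }\|\widehat u\|>c\rho_n\right]>1-\kappa .$$

One motivation for the mixture is that $\mu^{(n)}(\widehat\theta^{(n)})$ estimates $\mu$ from all the data. It can nevertheless be polynomially worse than the first sample alone.

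**Corollary 3.5.** *Let $J=2$ and $d\in\{2,3\}$. There is a template with a density on $[0,1]^d$ such that $\mathbf EW_1(\alpha_1,\mu)=O(n^{-1/3})$ while, for infinitely many $n$,*
$$\mathbf EW_1\left(\mu^{(n)}\big(\widehat\theta^{(n)}\big),\mu\right)\geqslant n^{-1/4}(\log n)^{-2}.$$

## 4. Computation of the estimator

We record in each coupling the sample which receives the mass. A *scheme* is a family $\Pi=(\pi_{kj})_{k,j\leqslant J}$ of nonnegative measures on $\mathbb R^d\times\mathbb R^d$ such that $\pi_{kj}$ has second marginal $\alpha_j/J$ and $\pi_k=\sum_j\pi_{kj}$ has first marginal $\alpha_k$. Thus $\pi_k$ couples $\alpha_k$ with $\bar\alpha$. Set
$$\mathcal T(\Pi)=\sum_k\int|y-x|^2d\pi_k,\qquad b_j(\Pi)=m_j-\bar m+\sum_k\int(y-x)\,d\pi_{kj}.$$
Since $\int(y-x)\,d\pi_k=\bar m-m_k$, we have $b(\Pi)\in H$. Any coupling with $\gamma_u$ splits according to the $J$ components of $\gamma_u$. Hence
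$$M_n(u)=\min_\Pi\sum_{k,j}\int|y+u_j-x-u_k|^2d\pi_{kj}=\min_\Pi\left\{\mathcal T(\Pi)+2\langle u,b(\Pi)\rangle+2\|u\|^2\right\}.\tag{2}$$
In what follows, $\Pi$ denotes a scheme which attains this minimum at $\widehat u$.

**Lemma 4.1.** *We have $\widehat u=-b(\Pi)/2$. Every scheme $\Pi'$ with the same couplings $\pi_1,\dots,\pi_J$ satisfies $\|b(\Pi')\|\leqslant2\|\widehat u\|$. Moreover,*
$$\int|y-x|^2d\pi_1\leqslant W_2^2(\alpha_1,\bar\alpha)+2\|\widehat u\|^2.\tag{3}$$

*Proof.* For a fixed scheme, the quadratic function in (2) is smallest at $u=-b/2$, where it equals $\mathcal T-\|b\|^2/2$. The pair $(\widehat u,\Pi)$ is a joint minimizer, which gives the first two claims. Next, $\mathcal T(\Pi)-2\|\widehat u\|^2=M_n(\widehat u)\leqslant M_n(0)$, and each $\pi_k$ costs at least $W_2^2(\alpha_k,\bar\alpha)$. This gives (3). □

So, among all the ways of labelling given couplings, the criterion selects one which makes $\|\widehat u\|$ largest. Labels can be exchanged at an atom $z$ where some mass stays and some mass arrives from elsewhere. We measure this by
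$$q(z)=\min\left\{\pi_1(z,z),\ \bar\alpha(z)-\pi_1(z,z)\right\}.$$

**Lemma 4.2.** *Let $S$ be a set of atoms of $\bar\alpha$. Assume that each $z\in S$ is at distance at least $h$ from all other atoms of $\bar\alpha$, and that $\alpha_1(z),\alpha_2(z)\geqslant\bar\alpha(z)/2$. Then*
$$\|\widehat u\|\geqslant c_0\,h\sum_{z\in S}q(z),\qquad c_0=\frac1{16Jd^{5/2}}.$$

*Proof.* A vector of length at least $h$ has a component at least $h/\sqrt d$ along one of the $2d$ signed coordinate directions. For each $z\in S$ we can therefore choose such a direction $e_z$, and a measure $\xi_z\leqslant\pi_1$ of mass $q(z)/(2d)$ carried by
$$\{(x,z):\langle z-x,e_z\rangle\geqslant h/\sqrt d\}.$$
Choose $e$ so that $\sum_{z:e_z=e}q(z)\geqslant\frac1{2d}\sum_Sq(z)$, and put
$$\xi=\frac1{2J}\sum_{z:e_z=e}\left(\xi_z-\frac{q(z)}{2d}\,\delta_{(z,z)}\right).$$
This signed measure has zero second marginal, is carried by $\mathbb R^d\times S$, and satisfies $|\xi|\leqslant\pi_1/(2J)$.

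Replace each $\pi_{1j}$ by $\frac{\alpha_j(y)}{J\bar\alpha(y)}\,\pi_1(dx,dy)$. For $j=1,2$ this measure dominates $|\xi|$. We may thus add $\pm\xi$ to $\pi_{11}$ and $\mp\xi$ to $\pi_{12}$. We obtain two schemes $\Pi^\pm$ with the same couplings as $\Pi$, and
$$\langle b_1(\Pi^+)-b_1(\Pi^-),e\rangle=2\int\langle y-x,e\rangle\,d\xi\geqslant\frac h{4Jd^{5/2}}\sum_Sq(z).$$
By Lemma 4.1, the left side is at most $4\|\widehat u\|$. □

## 5. Applications

### 5.1. Example 1: Finitely many atoms on the line

Let $J=2$, $d=1$, and let $\mu$ have support $z_1<\dots<z_N$. With probability tending to one,
$$\left|\widehat\theta_2^{(n)}-\theta_2^\star\right|=\frac{W_1(\alpha_1,\alpha_2)+|m_2-m_1|}2.\tag{4}$$

Indeed, $\widehat u\to0$ in probability, so with probability tending to one the shifts preserve the order of distinct atoms, and $\pi_1,\pi_2$ are the monotone couplings. These carry the small mass $\frac12|(\alpha_1-\alpha_2)(-\infty,z_i]|$ between $z_i$ and $z_{i+1}$, in opposite directions, and leave the rest in place. Each moving mass may be given either label. Thus $b_2-\frac12(m_2-m_1)$ ranges over the interval with ends $\pm\frac12W_1(\alpha_1,\alpha_2)$, and Lemma 4.1 yields (4).

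The error is therefore at least that of the difference of the means. After multiplication by $\sqrt n$, it converges in law to a norm of a nondegenerate centered Gaussian vector in $\mathbb R^{N-1}$. If $N\geqslant3$, this limit gives mass of order $s^{N-1}=o(s)$ to $[0,s]$, so the estimator is not asymptotically normal.

### 5.2. Example 2: Grids

Let $\mu$ be uniform on a cubic grid with about $\eta n$ points, where $\eta$ is a small constant. We will show that, for $d\geqslant5$, $q(z)$ is at least of order $1/n$ at a fixed proportion of the atoms. Lemma 4.2 then bounds the error from below by a multiple of the mesh, which has order $n^{-1/d}$.

### 5.3. Example 3: Chains

In low dimension we make the same excess of mass pass through many atoms. Call $z_1,\dots,z_N$ a *chain of step $h$* if
$$|z_{i+1}-z_i|=h\quad\text{and}\quad|z_i-z_k|^2\geqslant2\left(|i-k|-1\right)h^2\quad\text{for all }i,k.$$
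For the quadratic cost, a long jump between two points of a chain is more expensive than a relay through all the points in between.

The sampling fluctuations send a mass of order $n^{-1/2}$ through a typical link. The atoms are heavy enough to relay it as long as $N$ is a small multiple of $\sqrt n$. We will show that Lemma 4.2 then gives an error of order at least $h$. So we need chains with a large step.

**Lemma 5.1.** *There is $c_1\in(0,1)$ such that, for every $N\geqslant3$, the cube $[0,1]^d$ contains a chain of $N$ points with step*
$$\frac{c_1}N\ \text{ if }d=1,\qquad\frac{c_1}{\sqrt N\log N}\ \text{ if }d=2,\qquad\frac{c_1}{\sqrt N}\ \text{ if }d\geqslant3.$$

## 6. Appendix

### 6.1. Proof of the upper bounds in Theorem 3.1

In this subsection $C$ depends only on $d$ and $J$. Theorem 1 of (Fournier and Guillin, 2015) implies that, under **A2** and for $r=1,2$,
$$\mathbf EW_r^r(\alpha_1,\mu)\leqslant C\times\begin{cases}n^{-1/2}&\text{if }d<2r,\\ n^{-1/2}\log(1+n)&\text{if }d=2r,\\ n^{-r/d}&\text{if }d>2r.\end{cases}\tag{5}$$
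By the triangle inequality and the convexity of $W_2^2$, we have $M_n(0)\leqslant4\sum_kW_2^2(\alpha_k,\mu)$. So the bound (5) with $r=2$ also holds for $\mathbf EM_n(0)$. Note also that $\mathbf E\|\Delta\|^2\leqslant C/n$.

The distance $W_2$ dominates the distance between the means, so $\|u+\Delta\|^2\leqslant M_n(u)$. Using this at $\widehat u$ and at $0$, we get
$$\|\widehat u\|^2\leqslant4M_n(0).\tag{6}$$
This proves the upper bound for $d\geqslant3$.

For $d\leqslant2$ we use the following consequence of (1):
$$\|\widehat u\|^2\leqslant2\|\widehat u\|\,\|\Delta\|+\sum_k\left[W_2^2(\alpha_k,\bar\alpha)-W_2^2(\alpha_k,\gamma_{\widehat u})\right].\tag{7}$$
If $d=1$, the quantile functions of $\gamma_u$ and $\bar\alpha$ differ by at most $\|u\|$. The quantile formulas for $W_1$ and $W_2$ then bound the $k$-th bracket by $2\|\widehat u\|W_1(\alpha_k,\bar\alpha)$. Hence $\|\widehat u\|\leqslant2\|\Delta\|+2\sum_kW_1(\alpha_k,\bar\alpha)$, and (5) concludes. It remains to treat the plane.

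**Proof of Lemma 3.3.** Let $L=\lfloor\frac12\log_2(1/\ell)\rfloor$ and $s=\lceil\log_2L\rceil$. Let $Z_i$ be the union of the closed dyadic subsquares of side $2^{-i}$ which meet $Z$. These sets decrease with $i$. For small $\ell$ there is thus an index $0\leqslant i\leqslant L-s$ with
$$\mathrm{Leb}(Z_i\setminus Z_{i+s})\leqslant2s/L.$$
Put $r=2^{-i}$. On $Z_{i+s}$ we have $|\nabla w|\leqslant2\ell+4\sqrt2\,2^{-i-s}\leqslant8r/L$.

Let $Q$ be one of the squares forming $Z_i$, and let $a_Q=\mathrm{Leb}(Q\setminus Z_{i+s})$. A disc of radius $t\leqslant\sqrt2r$ centered in $Q$ covers an area at least $t^2/2$ of $Q$. Every point of $Q$ is therefore within $\sqrt{2a_Q}$ of $Z_{i+s}$, and on $Q$
$$|\nabla w|\leqslant8r/L+4\sqrt{2a_Q}\;\mathbf 1_{Q\setminus Z_{i+s}}.$$
If $w_Q$ is the average of $w$ on $Q$, Lemma 7.16 of (Gilbarg and Trudinger, 2001) gives
$$|w(x)-w_Q|\leqslant C\int_Q\frac{|\nabla w(y)|}{|x-y|}\,dy,\qquad x\in Q.$$
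Moreover, $\int_A|x-y|^{-1}dy\leqslant2\sqrt{\pi\,\mathrm{Leb}(A)}$ for every Borel set $A$. So $w(Q)$ is an interval of length at most $C(r^2/L+a_Q)$.

There are at most $r^{-2}\leqslant1/\ell$ such squares. Enlarging each interval by $\ell^2$ on both sides and summing, we get a total length at most $C(1+2s)/L+2\ell$. □

Let $\mathcal F_\delta$ be the class of functions $g\circ w$ on $[0,1]^2$, where $g:\mathbb R\to[0,\delta]$ is 1-Lipschitz, $w(0)=0$, $|\nabla w|\leqslant9$, and $\nabla w$ is 4-Lipschitz. Set
$$U_k(\delta)=\sup_{F\in\mathcal F_\delta}\int F\,d(\bar\alpha-\alpha_k)\geqslant0.$$

**Lemma 6.1.** *Let $d=2$, $\ell\leqslant\ell_0$ and $\|u\|\leqslant\ell^2$. Under* **A2**,
$$W_2^2(\alpha_k,\gamma_u)\geqslant(1-2\ell)\,W_2^2(\alpha_k,\bar\alpha)-U_k(\delta(\ell)).$$

*Proof.* We flatten the dual potentials at $u=0$ so that a small shift hardly affects them.

**Step 1.** *A smooth function between the potentials.*

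Let $\pi$ be an optimal coupling of $\alpha_k$ and $\bar\alpha$, and let $T$ be its cost. By the Knott–Smith criterion (Villani, 2003, Theorem 2.12), there is a convex $f$ with $y\in\partial f(x)$ on the support of $\pi$. Since this support is finite, we may take $f$ finite everywhere. Put $\phi(x)=2f(x)-|x|^2$ and $\psi(y)=|y|^2-2f^*(y)$. Then
$$\psi(y)-\phi(x)\leqslant|x-y|^2,$$
with equality on the support of $\pi$. Define
$$w(z)=\min_x\left\{\phi(x)+2|x-z|^2\right\}=\min_x\left\{2f(x)+|x-2z|^2\right\}-2|z|^2 .$$
Clearly $\psi\leqslant w\leqslant\phi$.

Let $P$ be the proximal map of $f$. Recall from (Moreau, 1965) that $v\mapsto\min_x\{f(x)+\frac12|x-v|^2\}$ has gradient $\mathrm{Id}-P$, and that $P$ is firmly nonexpansive, that is, $\mathrm{Id}-2P$ is 1-Lipschitz. Thus $\nabla w(z)=2(\mathrm{Id}-2P)(2z)$ is 4-Lipschitz.

If $(x,y)$ is in the support of $\pi$, then $P(x+y)=x$. At $z=(x+y)/2$ we therefore have
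$$\nabla w(z)=2(y-x),\qquad w(z)=\psi(y)-\tfrac12|x-y|^2.\tag{8}$$
It follows that $|\nabla w|\leqslant6\sqrt2\leqslant9$ on the unit square. Adding a constant to $f$, we may assume that $w(0)=0$.

**Step 2.** *Removal of the near-critical values.*

Call an atom $y$ of $\bar\alpha$ *good* if $\pi(x,y)>0$ for some $x$ with $|x-y|\leqslant\ell$, and *bad* otherwise. The bad atoms have total mass at most $T/\ell^2$. Let
$$E=\bigcup_{y\text{ good}}\left[\psi(y)-\ell^3,\psi(y)\right].$$
By (8) and Lemma 3.3, $\mathrm{Leb}(E)\leqslant\delta(\ell)$. The functions $g(t)=\mathrm{Leb}(E\cap(-\infty,t])$ and $\chi(t)=t-g(t)$ are nondecreasing and 1-Lipschitz. For good $y$ we have $\chi(\psi(y))=\chi(\psi(y)-\ell^3)$. Hence, for all $x$ and all atoms $y$,
$$\chi(\psi(y))-\chi(\phi(x))-\ell^3\,\mathbf 1_{y\text{ bad}}\leqslant\left(|x-y|^2-\ell^3\right)_+.$$
On the other hand, Young's inequality gives, for $|v|\leqslant\ell^2$,
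$$|x-y-v|^2\geqslant(1-\ell)\left(|x-y|^2-\ell^3\right)_+.$$

Any coupling of $\alpha_k$ and $\gamma_u$ is the law of some $(X,Y+V)$ with $X\sim\alpha_k$, $Y\sim\bar\alpha$ and $|V|\leqslant\ell^2$. Integrating the last two inequalities, we obtain
$$W_2^2(\alpha_k,\gamma_u)\geqslant(1-\ell)\left[T-\ell T-\int g\circ\psi\,d\bar\alpha+\int g\circ\phi\,d\alpha_k\right].$$
Since $\psi\leqslant w\leqslant\phi$ and $g$ is nondecreasing,
$$\int g\circ\psi\,d\bar\alpha-\int g\circ\phi\,d\alpha_k\leqslant\int g\circ w\,d(\bar\alpha-\alpha_k)\leqslant U_k(\delta(\ell)).$$
The lemma follows. □

We can now finish the case $d=2$. A Hölder ball of smoothness $s$ on a bounded convex subset of $\mathbb R^k$ has uniform metric entropy $O(t^{-k/s})$ at scale $t$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). We apply this to $w$ with $s=k=2$, and to $g$ on $[-13,13]$ with $s=k=1$. So $\mathcal F_\delta$ has uniform entropy at most $C/t$ for $\delta\leqslant1$. Its envelope is $\delta$, and the bracketing maximal inequality (ibid., Theorem 2.14.2) gives
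$$\mathbf EU_k(\delta)\leqslant\frac C{\sqrt n}\int_0^\delta\sqrt{1+C/t}\;dt\leqslant C\sqrt{\delta/n}.$$

Take $\ell=n^{-1/16}$. On the event $\|\widehat u\|\leqslant\ell^2$, (7) and Lemma 6.1 imply
$$\|\widehat u\|^2\leqslant4\|\Delta\|^2+4\ell M_n(0)+2\sum_kU_k(\delta(\ell)).$$
The right side has mean at most $C\sqrt{\delta(\ell)/n}\leqslant C\bar\rho_n^2$. On the complementary event, (6) gives $\|\widehat u\|\leqslant4M_n(0)/\ell^2$, whose mean is at most $Cn^{-3/8}$. Therefore $\mathbf E\|\widehat u\|\leqslant C\bar\rho_n$. □

### 6.2. Proof of Lemma 5.1

For $d=1$, take equally spaced points. A chain in $\mathbb R^3$ is also a chain in higher dimension, so we may assume that $d\in\{2,3\}$.

We build paths $P_m=(v_0,\dots,v_{T_m})$ in $\mathbb Z^d$ with unit steps. Each lies in an axis-parallel box and joins its lowest corner to its highest corner. The path $P_0$ is a single point.

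At stage $m\geqslant1$, let $e$ be the next coordinate direction in cyclic order, and let $g_m=12\lceil3^{m/2}\rceil$. Place three translates of the box of $P_{m-1}$ in a row along $e$, separated by gaps of width $g_m$. Put a translate of $P_{m-1}$ in the first and third boxes. In the middle box, put a copy with all coordinates other than $e$ reversed. The end of each copy then faces the start of the next. Joining them by two straight *connectors* of $g_m$ unit steps gives $P_m$.

From $T_m=3T_{m-1}+2g_m$ we get $3^m\leqslant T_m\leqslant66\cdot3^m$, and so $g_m^2\geqslant2T_m$. We prove by induction that
$$|v_i-v_k|^2\geqslant2|i-k|-\iota,\tag{9}$$
where $\iota\in\{0,1,2\}$ counts how many of $v_i,v_k$ are not ends of the path. There are three cases.

- If a whole connector lies between the two vertices along the path, their coordinates along $e$ differ by at least $g_m$. Then (9) follows from $g_m^2\geqslant2T_m$.
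- If both are interior to the same connector, (9) reads $|i-k|^2\geqslant2|i-k|-2$, which is true.
- Otherwise, both lie in the union of one copy and the interiors of the connectors attached to it. If a vertex lies $s\geqslant1$ steps inside a connector, move it to the corresponding end of the copy. This lowers $|i-k|$ by $s$. It lowers the squared distance by at least $s^2\geqslant2s-1$, because the connector points out of the box. It also replaces a vertex counted in $\iota$ by an end of the copy. So (9) follows from the induction hypothesis for that copy.

Thus $P_m$ is a chain of step 1. The sides of its box are at most
$$\sum_{l=1}^m2g_l\,3^{(m-l)/d}\leqslant48\sum_{l=1}^m3^{l/2+(m-l)/d}.$$
This is $O(m3^{m/2})$ for $d=2$ and $O(3^{m/2})$ for $d=3$. Take the least $m$ with $3^m\geqslant N$, keep the first $N$ vertices, and rescale. □

### 6.3. Proof of Proposition 3.4

Write $K=[a,2a]^d$. Constants may now depend on $a,p,\kappa,d,J$.

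**Step 1.** *It suffices to find a finitely supported $\lambda$ on $K$.*

For fixed $n$, the criterion is jointly continuous in $u$ and in the data. The set of data for which some minimizer has norm at most $c\rho_n$ is therefore closed. Replace $\lambda$ by the law of $(1-s)Y+sU$, where $Y\sim\lambda$ and $U$ is an independent uniform variable on $K$. This law has a density on $K$. By the portmanteau theorem, the required strict inequality persists for small $s>0$.

**Step 2.** *The case $d\geqslant5$.*

Let $\eta>0$ and $k=\lfloor(\eta n)^{1/d}\rfloor$. Let $\lambda$ be uniform on a cubic grid in $K$ with $N=k^d$ points and mesh $h=a/k$. Let $S$ be the set of grid points $z$ such that
$$\frac{2p}{3\eta}\leqslant n\alpha_j(z)\leqslant\frac{4p}{3\eta}\quad\text{for all }j,\qquad\text{and}\qquad\alpha_1(z)<\bar\alpha(z).$$
It satisfies the hypotheses of Lemma 4.2.

As $n\to\infty$, the $2J$ counts at two distinct grid points converge in law to independent Poisson variables with mean $p/\eta$. By the central limit theorem, the limit of $\mathbf P[z\in S]$ tends to $1/2$ as $\eta\to0$. For small $\eta$, Chebyshev's inequality then gives $\mathbf P[\#S\geqslant N/3]\to1$.

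By (5) and Markov's inequality, there is $A$, independent of $\eta$, such that $9M_n(0)\leqslant An^{-2/d}$ with probability at least $1-\kappa/2$. On this event, (3) and (6) show that $\pi_1$ costs at most $An^{-2/d}$, for every minimizer.

A point $z\in S$ with $\pi_1(z,z)<\bar\alpha(z)/2$ contributes at least $ph^2/(3\eta n)$ to this cost. The number of such points is thus at most
$$\frac{3A\eta^{2/d}}{pa^2}\,\eta n,$$
which is less than $N/6$ if $\eta$ is small and $n$ is large. At every other point of $S$ we have $\pi_1(z,z)\geqslant1/(2nJ)$ and
$$\bar\alpha(z)-\pi_1(z,z)\geqslant\bar\alpha(z)-\alpha_1(z)\geqslant1/(nJ).$$
Hence $\sum_Sq(z)\geqslant N/(12nJ)$, which tends to $\eta/(12J)$. Lemma 4.2 gives $\|\widehat u\|>cn^{-1/d}$.

**Step 3.** *The case $d\leqslant4$: choice of the template.*

Let $N=\lfloor\eta\sqrt n\rfloor$, with $\eta$ to be chosen. Let $\lambda$ be uniform on the chain $z_1,\dots,z_N$ of Lemma 5.1, rescaled to lie in $K$. Its step $h\leqslant a$ has order $\rho_n$. Put
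$$D_i=(\alpha_1-\bar\alpha)\{z_1,\dots,z_i\}.$$
By Donsker's theorem, $t\mapsto\sqrt nD_{\lceil Nt\rceil}$ converges in law, for the uniform norm on $[0,1]$, to $\sqrt{1-1/J}\,B(pt)$, where $B$ is a Brownian bridge. This limit does not depend on $\eta$. Almost surely it is continuous and not monotone, so it lies at positive $L^1$ distance from the closed set of monotone functions.

There are therefore $A,\tau>0$, independent of $\eta$, such that for large $n$, with probability at least $1-\kappa/2$,
$$\max_i|D_i|\leqslant\beta:=\frac A{\sqrt n},\qquad\sum_{i=1}^N|D_i-s_i|\geqslant\frac{\tau N}{\sqrt n}\quad\text{for every monotone }(s_i).\tag{10}$$
Choose $\eta=p/(16A)$. Each count $n\alpha_j(z_i)$ has mean $np/N\geqslant16A\sqrt n$. By Chernoff's inequality, with probability tending to one,
$$\frac{2p}{3N}\leqslant\alpha_j(z_i)\leqslant\frac{4p}{3N}\quad\text{for all }i,j.\tag{11}$$
Then $\bar\alpha(z_i)\geqslant10\beta$, and Lemma 4.2 applies to the whole chain. We fix data satisfying (10) and (11), and a minimizer $\widehat u$. We may assume that $\|\widehat u\|<a/2$, since otherwise there is nothing to prove.

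**Step 4.** *The flow along the chain is large.*

The coupling $\pi_1$ cannot carry mass both out of $K$ and into $K$. Otherwise we could find $(x,y)$ in the support of some $\pi_{1j}$ and $(x',y')$ in the support of some $\pi_{1l}$, with $x,y'\in K$ and $x',y\in[3a,1]^d$. All coordinates of $x'-x$ would be positive, and all those of $(y'+\widehat u_l)-(y+\widehat u_j)$ would be negative. This is impossible, since the shifted coupling is optimal and so has a monotone support.

Let $\pi'$ be the restriction of $\pi_1$ to $K\times K$, with marginals $\alpha'$ and $\gamma'$. Its net flow through the $i$-th link is
$$F_i=(\alpha'-\gamma')\{z_1,\dots,z_i\},\qquad F_0=F_N=0.$$
We have just seen that one of the nonnegative measures $\alpha_1-\alpha'$ and $\bar\alpha-\gamma'$ vanishes on $K$. So $D_i-F_i$ moves monotonically from $0$ to $D_N$, and the mass exchanged with the outside of $K$ is $|D_N|$. By (10), for large $n$,
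$$|F_i|\leqslant2\beta,\qquad\gamma'(z_i)\geqslant9\beta,\qquad V:=\sum_i|F_i|\geqslant\tau\eta/2.\tag{12}$$

**Step 5.** *The flow is relayed by the atoms.*

Consider the plan which sends $F_i^+$ from $z_i$ to $z_{i+1}$, sends $F_i^-$ from $z_{i+1}$ to $z_i$, and leaves $\gamma'(z_i)-F_{i-1}^+-F_i^-$ at $z_i$. It is nonnegative by (12), has marginals $\alpha'$ and $\gamma'$, and costs $h^2V$. Substituting it for $\pi'$ in $\pi_1$ gives another coupling of $\alpha_1$ and $\bar\alpha$. With $v=\|\widehat u\|/h$, (3) therefore yields
$$\int|y-x|^2d\pi'\leqslant h^2\left(V+2v^2\right).$$

Let $G_i\geqslant|F_i|$ be the $\pi'$-mass of the pairs with exactly one end in $\{z_1,\dots,z_i\}$, so that $\sum_iG_i=\sum_{k,l}|k-l|\,\pi'(z_k,z_l)$. Let
$$R=\sum_{k,l}\left(|k-l|-2\right)_+\pi'(z_k,z_l).$$
The definition of a chain gives $|z_k-z_l|^2\geqslant h^2\left(|k-l|+(|k-l|-2)_+\right)$. So the cost of $\pi'$ is at least $h^2(\sum_iG_i+R)$, and
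$$\sum_i\left(G_i-|F_i|\right)+R\leqslant2v^2.\tag{13}$$

Let $I_i=\gamma'(z_i)-\pi'(z_i,z_i)$ be the mass which reaches $z_i$ from the rest of the chain. Since $2\sum_iI_i+R\geqslant\sum_iG_i\geqslant V$, we have
$$\sum_iI_i\geqslant V/2-v^2.$$
Put $r_i=(G_{i-1}-|F_{i-1}|)+(G_i-|F_i|)$. Then $\sum_ir_i\leqslant4v^2$ by (13). By (12),
$$I_i\leqslant G_{i-1}+G_i\leqslant4\beta+r_i,\qquad\pi_1(z_i,z_i)\geqslant5\beta-r_i\geqslant I_i-2r_i.$$
Also $\bar\alpha(z_i)-\pi_1(z_i,z_i)\geqslant I_i$. Hence $q(z_i)\geqslant I_i-2r_i$, and Lemma 4.2 gives
$$v\geqslant c_0\sum_iq(z_i)\geqslant c_0\left(\frac{\tau\eta}4-9v^2\right).$$
So $v$ is bounded below by a positive constant. Since $h$ has order $\rho_n$, the proof is complete. □

### 6.4. Proof of the lower bounds and of Corollary 3.5

The lower bound in Theorem 3.1 follows from Proposition 3.4 with $p=1$, $a=1/4$ and $\kappa=1/2$.

**Proof of Theorem 3.2.** Let $\nu_0$ be uniform on $[3/4,1]^d$ and let $n_0=1$. For $k\geqslant1$, apply Proposition 3.4 with
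$$\nu=\nu_{k-1},\qquad a=4^{-k},\qquad p=p_k=2^{-k}/n_{k-1},\qquad\kappa=2^{-k}.$$
Choose $n_k>n_{k-1}$ so large that its conclusion holds and that $\omega_{n_k}$ is less than its constant $c$. Let $\nu_k$ be the resulting template. It has a density and is carried by $[4^{-k},1]^d$, so the construction can continue.

The laws $\nu_k$ converge in total variation to a law $\mu$ with a density, and
$$d_{TV}(\mu,\nu_k)\leqslant\sum_{l>k}p_l\leqslant2^{-k}/n_k .$$
The laws of $Jn_k$ independent observations from $\mu$ and from $\nu_k$ thus differ by at most $J2^{-k}$. Under $\mu$ and for $n=n_k$, the event in the theorem has probability at least $1-(J+1)2^{-k}$. □

**Proof of Corollary 3.5.** Take the template of Theorem 3.2 with $\omega_n=(\log n)^{-1/2}$. The bound on $\mathbf EW_1(\alpha_1,\mu)$ follows from (5). The mean of $\mu^{(n)}(\widehat\theta^{(n)})$ is $\bar m+\frac12(\theta_2^\star-\widehat\theta_2^{(n)})$, and $W_1$ dominates the distance between the means. Hence
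$$\mathbf EW_1\left(\mu^{(n)}\big(\widehat\theta^{(n)}\big),\mu\right)\geqslant\tfrac12\,\mathbf E\left|\widehat\theta_2^{(n)}-\theta_2^\star\right|-Cn^{-1/2}.$$
For infinitely many $n$, the right side is at least $\omega_n\rho_n/4\geqslant n^{-1/4}(\log n)^{-2}$. □
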